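# Lossless Joint Screening for LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint screening test discards a whole group of atoms of a LASSO problem at once. We ask how many such tests are needed to discard every atom that the atom-by-atom sphere test would discard. For any dictionary of $n$ atoms in fixed dimension $m$, with $O(\log n)$-bit coordinates, we give a deterministic procedure with storage about $n^{1+\rho}$ that needs about $n^{1-\gamma}$ tests when few atoms survive. Here $\gamma=\frac19\sqrt{\rho/(m+1)}$, whereas classical range searching gives $\gamma\approx2(1+\rho)/m$. The procedure solves the LASSO exactly in the same time. We also prove a lower bound for all tests based on spheres, domes and polytopes of bounded complexity. For each fixed $\rho>0$, the optimal number of joint tests is thus $n^{1-\Theta(1/\sqrt m)}$.

**Keywords:** LASSO, safe screening, halfspace range searching.

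## 1. Introduction

Sparse approximations of a signal $y\in\mathbb R^m$ by atoms $a_1,\dots,a_n$ are commonly computed from the nonnegative LASSO problem
$$\min_{x\ge0}\ \tfrac12\Big\|y-\sum_ix_ia_i\Big\|^2+\lambda\|x\|_1.\tag{1}$$
The signed problem is obtained by adding the atoms $-a_i$. Safe screening [2, 3] shrinks (1) by removing atoms whose coefficients are provably zero, but it reads the whole dictionary. Herzet and Drémeau [1] avoided this cost by testing groups of atoms jointly, at the price of discarding fewer of them.

This paper shows that a joint procedure can discard all of these atoms in sublinear time, with no clustering assumption. It also determines, up to a constant factor, how the exponent saved depends on $m$.

Throughout, $m$ is fixed and $n$ grows. Implied constants may depend on all fixed parameters. A number is *short* if it is a ratio of integers bounded by $n^b$, where $b$ is an arbitrary constant. None of our exponents depends on $b$. Arithmetic on $O(\log n)$ bits has unit cost.

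## 2. Convex Preliminaries

The dual solution $\theta^\star$ of (1) is the projection of $y/\lambda$ onto
$$\mathcal D=\{\theta:\langle a_i,\theta\rangle\le1\text{ for all }i\}.$$
A pair $x\ge0$, $\theta\in\mathcal D$ is primal-dual optimal if and only if
$$y=\lambda\theta+\sum_ix_ia_i,\qquad x_i(\langle a_i,\theta\rangle-1)=0\ \text{ for all }i.\tag{2}$$

## 3. Existing Screening Methodologies

If $\|\theta^\star-c\|\le1-\tau$ and the atoms have unit norm, (2) allows us to discard $a_i$ whenever
$$\langle a_i,c\rangle<\tau.\tag{3}$$
We call the other atoms *survivors*. The joint test of [1] discards all atoms in a region $\mathcal G$, there a sphere or a dome, whenever
$$\sup_{a\in\mathcal G}\langle a,c\rangle<\tau.\tag{4}$$

Listing the $k$ survivors is a halfspace range query. With storage $S$, Matoušek's method [4] takes time about $n/S^{1/\lfloor m/2\rfloor}+k$. The best published bounds known to us for this problem and its offline variants save an exponent of order $1/m$, even for short inputs [5, 8]. The lower bounds of Erickson [6] and Afshani [7], in restricted models, only exclude savings beyond order $1/\sqrt m$. Conditional lower bounds for growing dimension are given in [8, 9]. Hashing [10] gives dimension-free exponents, but needs a constant margin in (3).

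## 4. Lossless Joint Screening Procedures

We first show that the atoms near supporting hyperplanes can always be grouped economically. We then apply this grouping recursively, and finally prove a lower bound.

### 4.1. Grouping the atoms near supporting hyperplanes

An obstacle to grouping would be a distribution of incident point-hyperplane pairs that no product set captures well. Call a random pair $(u,v)$ with law $\pi$ *$(\gamma,\beta)$-spread* if, for some probability measures $\mu,\nu$ and some $K<\infty$,
$$\pi(A\times B)\le K\mu(A)^{1-\gamma}\nu(B)^{1-\beta}\quad\text{for all Borel }A,B.\tag{5}$$

**Theorem 1.** *Let $0<\gamma,\beta\le1/4$, and let $(u,v)$ be a $(\gamma,\beta)$-spread pair of vectors of $\mathbb R^d$. Assume that*

- *(a) $\langle u,v\rangle=0$ and $v\neq0$ almost surely;*
- *(b) $\langle u',v\rangle\ge0$ almost surely, where $u'$ is a copy of $u$ independent of $v$;*
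- *(c) each fixed proper subspace contains $u$ with probability zero.*

*Then $\gamma\beta\ge1/(72d)$.*

Appendix A contains the proof. For the rest of this section, fix $\rho\in[1/m,m]$ and put
$$\gamma=\tfrac19\sqrt{\rho/(m+1)},\qquad\beta=\gamma/\rho.\tag{6}$$
Then $\gamma,\beta\le1/4$ and $\gamma\beta<1/(72(m+1))$.

Divide $[0,1]^m$ into $R^m$ equal closed cells, and let $\mu$ be a probability distribution on them. Cells of positive mass are *occupied*. If a closed halfspace contains no occupied cell, its *trace* is the set of occupied cells that it meets. For a set $A$ of cells, let $\operatorname{vol}A$ be the volume of the convex hull of their union.

**Lemma 1.** *Let $\kappa,\varepsilon>0$ and let $R$ be large enough. For every $\mu$ there is a family $\mathcal F$ of pairs $(A,q)$, where $A$ is a set of occupied cells and $q\le R^{O(1)}$ is a positive integer, such that*
$$\sum_{\mathcal F}q^{-\rho}\mu(A)^{1+\rho}(\operatorname{vol}A)^\kappa\le\varepsilon,\tag{7}$$
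*and every trace $T$ is covered by the sets $A$ of a subfamily $\mathcal F_T$ with*
$$\sum_{\mathcal F_T}q^{\gamma}\mu(A)^{1-\gamma}(\operatorname{vol}A)^\kappa\le\varepsilon.\tag{8}$$

This is deduced from Theorem 1 in Appendix B.

### 4.2. A low-complexity procedure

After a tiny perturbation of the atoms, we build a tree. Each node encloses its atoms in a parallelepiped, lays the grid on it, and applies Lemma 1 to their empirical distribution. For each $(A,q)$, it divides the atoms of $A$ evenly among $q$ children. Nodes with at most $m$ atoms are leaves.

To find an atom in a halfspace $H$, start at the root:

1. At a leaf, test the atoms individually.
2. At any other node, if $H$ contains an occupied cell, return an atom of that cell and stop.
3. Otherwise, compute the trace $T$ of $H$ and search the children associated with $\mathcal F_T$.

The cells outside $T$ are the ones discarded by joint tests.

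**Theorem 2.** *Let $\kappa>0$. Any dictionary with short coordinates can be preprocessed deterministically, in time and storage $O(n^{1+\rho+\kappa})$, so that the $k$ survivors of any short test $(c,\tau)$ are listed exactly in time*
$$O\big(n^{1-\gamma+\kappa}(k+1)^\gamma\big).$$
*Every other atom is discarded by (3), or by (4) applied to a stored polytope with $O(1)$ facets. Finding one survivor, or certifying that there is none, takes time $O(n^{1-\gamma+\kappa})$.*

**Corollary 1.** *With the same preprocessing bounds, (1) can be solved exactly in time $O(n^{1-\gamma+\kappa})$ for every short $y$ and $\lambda>0$.*

Both statements are proved in Appendix C. For bounded real data, one may round and lower $\tau$ accordingly. The procedure then stays safe, and discards every atom satisfying (3) with a prescribed inverse-polynomial margin.

### 4.3. Limits on the effectiveness of joint tests

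A *$t$-region* is an intersection of at most $t$ closed balls and halfspaces. Spheres, domes and the polytopes of Theorem 2 are $t$-regions with $t=O(1)$.

**Theorem 3.** *Fix $t,\sigma\ge1$ and suppose that $r=\lfloor\sqrt m/2\rfloor>\sigma+4$. For a suitable $b$ and all large $n$, there is a dictionary of $n$ short unit-norm atoms with the following property. For every family of at most $n^\sigma$ $t$-regions, there is a short test without survivors for which*
$$\Omega\big(n^{1-(\sigma+4)/r}/\log^tn\big)$$
*individual tests and joint tests from the family are needed to discard all atoms.*

The bound holds even if the best regions for the test are selected at no cost. Its proof is in Appendix D.

## 5. Conclusions

With storage $n^\sigma$ for any fixed $\sigma>1$, lossless screening with boundedly many survivors takes $n^{1-\Theta(1/\sqrt m)}$ joint tests in the worst case. The upper bound applies to general halfspace queries on short inputs, and to the exact solution of the LASSO.

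The results are asymptotic. The grid size comes from a compactness argument, and for $\rho=1$ our exponent overtakes that of [4] only near $m=1300$. Unlike [4], we do not treat exact inputs of unbounded precision or obtain an additive dependence on $k$. When $\rho$ varies with $m$, a gap remains between Theorems 2 and 3.

## A. Proof of Theorem 1

Write $\operatorname{codim}_EW=\dim E-\dim(E\cap W)$. Entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$.

"Conditioning" always means conditioning on an event of positive probability. It preserves (a)–(c), and preserves (5) with a larger $K$. Subspaces depending on $u$ or $v$ are chosen measurably, by the measurable selection theorem. We use Lemmas 5 and 6 of Appendix E.

### A.1. Contact sets have large codimension

This is the only step that uses the convexity assumption (b).

**Lemma 2.** *After conditioning, there are subspaces $W_v$ of constant codimension $s>1/(6\beta)$ such that $u\in W_v$ almost surely.*

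*Proof.* Let $s$ be the largest codimension of a family $W_v$ with $\mathbb P(u\in W_v)>0$. Then $1\le s<d$ by (a) and (c). Condition on $u\in W_v$. By maximality, for almost every $v$, the law of $u$ given $v$ vanishes on all proper subspaces of $W_v$.

After conditioning on an event depending on $v$ and permuting coordinates, $W_v$ is a graph $\{(w,G_vw):w\in\mathbb R^{d-s}\}$. Write $u=(w,z)$. Let $\xi_v$ consist of the last $s$ coordinates of $v$, and let $\omega_v$ be the law of $w$ given $v$.

Fix a large integer $N$. In the weak support of the law of $\omega_v$, choose a measure $\omega$ vanishing on linear hyperplanes. Weak convergence to $\omega$ is uniform over intersections $C$ of at most $N$ open linear halfspaces. Indeed, along a subsequence their unit normals converge, and their indicators then converge locally uniformly outside $N$ hyperplanes. Conditioning again on an event depending on $v$, we may therefore assume
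$$|\omega_v(C)-\omega(C)|\le N^{-2}\quad\text{for all such }C.\tag{9}$$

Let $v_1,\dots,v_N,v'$ be independent copies of $v$, independent of $(u,v)$, and put
$$C(u)=\{\xi\in\mathbb R^s:\langle\xi,G_{v_i}w-z\rangle>0\text{ for all }i\le N\}.$$
By (a),
$$\langle\xi_v,G_{v_i}w-z\rangle=\langle v,(w,G_{v_i}w)\rangle.$$
By (b) and (c), the right side is almost surely positive for $\omega_{v_i}$-almost every $w$. Hence (9) gives $\mathbb P(\xi_v\notin C(u))\le2/N$.

The event $\xi_{v'}\in C(u)$ says that $v$ strictly minimizes $\langle\xi_{v'},G_{\bullet}w\rangle$ among $v,v_1,\dots,v_N$. If $w$ were drawn independently from $\omega$, exchangeability would bound its probability by $1/(N+1)$. So (9) gives $\mathbb P(\xi_{v'}\in C(u))\le2/N$. Fix values of $v_1,\dots,v_N$ for which the two probabilities sum to at most $4/N$.

We now use the cutting lemma [16]. For any distribution of hyperplanes and any $r\ge1$, it partitions $\mathbb R^s$ into $O(r^s)$ convex cells, each crossed with probability at most $1/r$. A hyperplane crosses a cell if it meets the cell without containing it. (The case of general distributions follows from the finite case by $\varepsilon$-approximation.) Apply this with $r=N^2$ to a uniformly chosen one of the $N$ hyperplanes defining $C(u)$. Zero normals can be ignored, since they make $C(u)$ empty.

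Let $Z$ be the cell containing $\xi_v$. It meets $C(u)$ with probability at least $1-4/N$. An independent copy of $Z$ does so with probability at most $5/N$, since it must either lie in $C(u)$ or be crossed by one of the $N$ hyperplanes. Thus
$$\mathrm I(Z;u)\ge(1-4/N)\log(N/5)-\log2,\qquad\mathrm H(Z)\le2s\log N+O(1).$$
For $N$ large in terms of $s$, we get $\mathrm I(Z;u)\ge\mathrm H(Z)/(3s)+1$.

Conditioning on a value of $Z$ preserves (9), so the construction can be repeated. By the chain rule, $j$ rounds give a finite-valued function $Z$ of $v$ with $\mathrm I(Z;u)\ge\mathrm H(Z)/(3s)+j$. As $j$ is arbitrary, Lemma 5 forces $2\beta>1/(3s)$. ∎

### A.2. A substitute for the tangent space

**Lemma 3.** *Let $(u,v)$ be $(\gamma,\beta)$-spread and satisfy (c). Suppose that $u\in F_u\subset W_v\ne\mathbb R^d$ almost surely, where $F_u$ has constant dimension. For almost every $u$, there is a subspace $E\supsetneq F_u$ with*
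$$\mathbb E[\operatorname{codim}_EW_v\mid u]<3\gamma\dim E.$$

*Proof.* Otherwise, condition on the set of $u$ where this fails. All conditioning in this proof concerns $u$ alone, so the law of $v$ given $u$ is unchanged.

We may assume that $F_u=\{(w,Gw)\}$ for a bounded matrix $G=G(u)$. The law of $G$ has no point masses, by (c). Put $W'_v=\{z:(0,z)\in W_v\}$, which identifies with $W_v/F_u$. By Lemma 6, for almost every $u$ there is an inner product in which the projector $P_v$ onto $(W'_v)^\perp$ satisfies
$$\mathbb E[P_v\mid u]\succ\tfrac52\gamma I.$$
This inner product can be taken from a countable dense set, so after conditioning it is fixed. We work in orthonormal coordinates for it. Since $F_u\subset W_v$, the matrix $P_vG$ is a function of $v$.

Let $Y_t=\sqrt t\,G+\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. The identity of Guo, Shamai and Verdú [15] reads
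$$\frac{d}{dt}\mathrm I(G;Y_t)=\tfrac12\mathbb E\|G-\mathbb E[G\mid Y_t]\|^2.$$
Subtracting the same identity conditional on $v$ gives
$$\begin{aligned}
\frac d{dt}\mathrm I(v;Y_t)&=\tfrac12\mathbb E\|\mathbb E[G\mid Y_t,v]-\mathbb E[G\mid Y_t]\|^2\\
&\ge\tfrac12\mathbb E\|P_v(G-\mathbb E[G\mid Y_t])\|^2\ \ge\ \tfrac52\gamma\,\frac d{dt}\mathrm I(G;Y_t).
\end{aligned}$$
The last step uses the independence of $v$ and $Y_t$ given $u$.

Let $Z_t$ be the entrywise integer part of $\sqrt t\,G$. Given $Z_t$, the matrix $\sqrt t\,G$ lies in a unit cube, so $\mathrm I(G;Y_t\mid Z_t)=O(1)$. Also $Y_t-Z_t$ has bounded second moment, so $\mathrm H(Z_t\mid Y_t)=O(1)$. Integrating the inequality above therefore gives
$$\mathrm I(Z_t;v)\ge\tfrac52\gamma\,\mathrm H(Z_t)-O(1).$$
Since $G$ has no point masses, $\mathrm H(Z_t)\to\infty$. This contradicts Lemma 5. ∎

### A.3. End of the proof

Take $W_v$ from Lemma 2. Choose a linear surjection $\Pi:\mathbb R^d\to\mathbb R^{e}$ and an integer $s'$ maximizing $\theta=s'/e$, subject to $\mathbb P(\operatorname{codim}\Pi W_v=s')>0$. Condition on this event, and replace $u,W_v$ by their images. Properties (5) and (c) persist, and
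$$\theta\ge s/d>1/(6\beta d).\tag{10}$$
For each fixed subspace $E$, maximality gives $\operatorname{codim}(W_v+E)\le\theta(e-\dim E)$ almost surely. Equivalently,
$$\operatorname{codim}_EW_v\ge\theta\dim E\quad\text{almost surely}.\tag{11}$$

Next choose $F_u\ni u$ of largest constant dimension with $\mathbb P(F_u\subset W_v)>0$, and condition on this event. Lemma 3 gives subspaces $E_u\supsetneq F_u$. By maximality, $E_u\not\subset W_v$ almost surely. After further conditioning, $E_u$ has constant dimension $f$ and
$$1\le\operatorname{codim}_{E_u}W_v\le3\gamma f\quad\text{almost surely}.\tag{12}$$

If $\theta\le12\gamma$, then (10) proves the theorem. Assume $\theta>12\gamma$. We will turn (11) and (12) into a correlation between $u$ and $v$. We bound it through the classical link between hypercontractivity and correlation [12].

The law of $v$ has a density with respect to $\nu$, by (5). Restricting $\nu$ to where this density is positive, we may assume that (11) holds $\nu$-almost surely. Put $1/p=1-2\gamma$ and $1/q=1-2\beta$. Integrating (5) over level sets shows that
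$$\sup_{g,h\ge0}\frac{\mathbb E\,g(u)h(v)}{\|g\|_{L^p(\mu)}\|h\|_{L^q(\nu)}}<\infty,$$
because $p(1-\gamma)>1$ and $q(1-\beta)>1$.

Take $g,h$ of norm one attaining this supremum within a factor $1+\delta$. Define probability measures $\pi'\propto gh\,\pi$, $\mu'=g^p\mu$ and $\nu'=h^q\nu$. For all $g',h'\ge0$,
$$\mathbb E_{\pi'}g'h'\le(1+\delta)\|g'\|_{L^p(\mu')}\|h'\|_{L^q(\nu')}.$$
Insert $g'=1\pm\eta\varphi(u)$ and $h'=1\pm\zeta\psi(v)$, where $|\varphi|,|\psi|\le1$ and $\eta,\zeta>0$ are small. Average over the common sign and expand to second order. Since $p-1\le4\gamma$ and $q-1\le4\beta$,
$$\eta\zeta\big(\mathbb E_{\pi'}\varphi\psi-\mathbb E_{\mu'}\varphi\,\mathbb E_{\nu'}\psi\big)\le2\gamma\eta^2\mathbb E_{\mu'}\varphi^2+2\beta\zeta^2\mathbb E_{\nu'}\psi^2+O\big((\eta+\zeta)^3+\delta\big).\tag{13}$$

By (11) and Lemma 6, there is an inner product in which the projector $L_v$ onto $W_v^\perp$ satisfies $\mathbb E_{\nu'}L_v\succeq\theta I/2$. Let $P_u$ be the projector onto $E_u$. Then
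$$\operatorname{tr}(\mathbb E_{\mu'}P_u\,\mathbb E_{\nu'}L_v)\ge\theta f/2,$$
whereas (12) gives $\operatorname{tr}(P_uL_v)\le3\gamma f\le\theta f/4$ almost surely under $\pi'$.

In orthonormal coordinates, sum (13) over $\varphi=-(P_u)_{ij}$ and $\psi=(L_v)_{ij}$:
$$\eta\zeta\,\theta f/4\le2\gamma\eta^2f+2\beta\zeta^2\theta e+O\big((\eta+\zeta)^3+\delta\big).$$
Let $\delta\to0$, and then let $\eta,\zeta\to0$ with the optimal ratio. This gives $\theta f\le256\gamma\beta d$. Since $f\ge1/(3\gamma)$ by (12), inequality (10) yields $4608(\gamma\beta d)^2\ge1$. Hence $\gamma\beta d\ge1/72$. ∎

## B. Proof of Lemma 1

Let $\mathcal T$ be the set of nonempty traces. A trace is determined by the grid vertices in the halfspace, so $|\mathcal T|=R^{O(1)}$. An *incidence* is a pair $(\Delta,T)$ with $\Delta\in T\in\mathcal T$. We start with an extremal rectangle argument, in the spirit of the density amplification used by Lovett [11].

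**Lemma 4.** *For large $R$, the following holds for every $\mu$, every distribution $\nu$ of full support on $\mathcal T$, and every distribution $\pi$ on incidences. Some nonempty set $A$ of occupied cells and some nonempty $B\subset\mathcal T$ satisfy*
$$\pi(A\times B)\ge R^{\kappa/4}\mu(A)^{1-\gamma}\nu(B)^{1-\beta}(\operatorname{vol}A)^\kappa.$$

*Proof.* Choose $A,B$ maximizing
$$\frac{\pi(A\times B)}{\mu(A)^{1-\gamma}\nu(B)^{1-\beta}(\operatorname{vol}A)^{\kappa/2}}.$$
The maximum is at least one, so it suffices to prove $\operatorname{vol}A\le R^{-1/2}$. Suppose this fails along a sequence of instances with $R\to\infty$.

Condition the three measures on $A\times B$, $A$ and $B$. By maximality, all $A'\subset A$ and $B'\subset B$ satisfy
$$\pi(A'\times B')\le\mu(A')^{1-\gamma}\nu(B')^{1-\beta}\Big(\frac{\operatorname{vol}A'}{\operatorname{vol}A}\Big)^{\kappa/2}.\tag{14}$$
Maximality also implies that every trace in $B$ meets $A$.

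By John's theorem, an affine map places the convex hull of $A$ between the centered balls of radii $1$ and $m$. The John ellipsoid lies in the unit cube and has volume $\Omega(R^{-1/2})$, so its shortest axis is $\Omega(R^{-1/2})$. The images of the cells therefore have diameter $\delta=O(R^{-1/2})$.

Represent a cell by $u=(1,a)$, where $a$ is its transformed center. Represent a trace by $v=(g_0,g)$, where $\{a:g_0+\langle g,a\rangle\le0\}$ is a transformed halfspace defining it and $\|g\|=1$. These vectors stay bounded. Since the halfspaces contain no occupied cell, $\langle u,v\rangle\ge-\delta$ on $A\times B$. On incidences, $\langle u,v\rangle\le\delta$.

Pass to weak limits of the three measures. The limit satisfies (a) and (b). It satisfies (5) with $K=1$: apply (14) to shrinking neighborhoods of compact sets, and use inner regularity. Finally, (14) gives an open slab of width $\eta$ limiting probability $O(\eta^{\kappa/2})$, so (c) holds. This contradicts Theorem 1 with $d=m+1$. ∎

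To prove Lemma 1, denote the summands in (7) and (8) by $c_1(A,q)$ and $c_2(A,q)$. Assign weights $w\ge0$ to triples $(A,q,B)$, with $B\subset\mathcal T$ and $q\le\lceil(2|\mathcal T|)^{1/\rho}\rceil$. Minimize $\Theta$ subject to
$$\sum_{A\ni\Delta,\ B\ni T}w\ge1\quad\text{for each incidence},\qquad\sum w\,(c_1+c_2\mathbf 1_{T\in B})\le\Theta\quad\text{for each }T.$$
Linear programming duality gives distributions $\pi$ on incidences and $\nu_0$ on $\mathcal T$ with
$$\Theta\,\pi(A\times B)\le c_1(A,q)+c_2(A,q)\nu_0(B)\quad\text{for all triples}.$$
Let $\nu$ be the average of $\nu_0$ and the uniform distribution, and take $q=\lceil\nu(B)^{-1/\rho}\rceil$. Since $\beta=\gamma/\rho$, the right side is at most $5\mu(A)^{1-\gamma}\nu(B)^{1-\beta}(\operatorname{vol}A)^\kappa$. Lemma 4 gives $\Theta\le5R^{-\kappa/4}$.

Delete the triples with $c_1+c_2>2\Theta$. Each incidence is still covered with weight at least $1/2$. Select each remaining triple independently with probability $\min(1,2\Lambda w)$.

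An incidence is missed with probability at most $e^{-\Lambda}$. For each $T$, the sum of $c_1+c_2\mathbf 1_{T\in B}$ over selected triples exceeds $12\Lambda\Theta$ with probability at most $2^{-6\Lambda}$, by Chernoff's bound. For a suitable $\Lambda=O(\log R)$, some selection avoids all these events.

Let $\mathcal F$ consist of its pairs $(A,q)$, and $\mathcal F_T$ of those selected with $T\in B$. Since $\Lambda\Theta\to0$, (7) and (8) follow. ∎

## C. Analysis of the Procedure

### C.1. Proof of Theorem 2

*Perturbation.* For short data, (3) implies $\langle a_i,c\rangle\le\tau-g$, where $g=n^{-(2m+1)b}$. Choose a prime $p\in(n,2n]$ and a sufficiently large integer $M=n^{O(1)}$. Replace $a_i$ by a nearest point $z_i/M$ with
$$z_i\in\mathbb Z^m,\qquad z_i\equiv(i,i^2,\dots,i^m)\pmod p.$$
This classical device makes any $m+1$ points affinely independent, by the Vandermonde determinant.

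Inner products with short vectors change by less than $g/2$. So the survivors are exactly the atoms whose perturbations lie in
$$H=\{a:\langle a,c\rangle\ge\tau-g/2\}.$$
A cell missing $H$, enlarged by the cube $[-p/M,p/M]^m$, contains its original atoms and passes (4).

*One node.* For a set $X$ of more than $m$ atoms, let $V(X)$ be the volume of the convex hull of its points $z_i$. Then $1/m!\le V(X)\le n^{O(1)}$.

An enclosing parallelepiped of volume at most $2^mm!\,V(X)$ can be found in time $O(|X|)$, as in [17]. Start at any point of $X$, and repeatedly choose a point farthest from the affine hull of those already chosen. If $e_1,\dots,e_m$ are the resulting perpendicular vectors, translate $\sum_j[-1,1]e_j$ to the starting point.

Assign each point to one cell containing it. Apply Lemma 1 with a small parameter $\kappa'$. The number of possible families is constant, so exhaustive search with constant-precision arithmetic finds one satisfying (7) and (8) with $2\varepsilon$. A node thus costs $O(|X|)$ to build and $O(1)$ to visit.

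*The tree.* A non-leaf child $X'$ arising from $(A,q)$ satisfies
$$|X'|\le2\mu(A)|X|/q,\qquad V(X')\le2^mm!\,(\operatorname{vol}A)V(X).$$
Choose $\varepsilon$ small enough. By (7), the sum of $|X'|^{1+\rho}V(X')^{\kappa'}$ over non-leaf children is at most half the parent's value. By (8), the same holds for $|X'|^{1-\gamma}V(X')^{\kappa'}$ over the non-leaf children visited by a query.

Summing over levels bounds construction by $n^{1+\rho+O(\kappa')}$ and search by $n^{1-\gamma+O(\kappa')}$. Take $\kappa'$ small in terms of $\kappa$. The search is correct because, in step 3, every point in $H$ belongs to a cell of the trace, and hence to a visited child.

*Listing.* Build this structure for each node of a balanced binary partition of the indices, and descend wherever a survivor is found. At depth $j$, at most $\min(2^j,2k+1)$ searches are made, each of cost $O((n/2^j)^{1-\gamma}n^\kappa)$. Their sum is $O(n^{1-\gamma+\kappa}(k+1)^\gamma)$. ∎

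### C.2. Proof of Corollary 1

The set $\mathcal D$ contains a centered ball of radius $n^{-O(1)}$, and $\|\theta^\star\|\le\|y\|/\lambda=n^{O(1)}$. For any constant $C$, the ellipsoid method [18] therefore finds $\hat\theta\in\mathcal D$ minimizing $\|\theta-y/\lambda\|^2$ within $n^{-2C}$. It makes $O(\log n)$ separation queries at points with $O(\log n)$ bits.

Theorem 2, with a larger $b$, answers each query by returning an atom with $\langle a_i,\theta\rangle>1$ if there is one. A short threshold just above $1$ handles the strict inequality.

Let $J$ be the set of returned atoms. The same run is valid for the dictionary restricted to $J$, whose dual solution we denote by $\theta_J^\star$. By strong convexity, $\hat\theta$ is within $n^{-C}$ of both $\theta^\star$ and $\theta_J^\star$.

Each of these is the projection of $y/\lambda$ onto an affine space defined by at most $m$ atoms. Their coordinates thus have denominators $n^{O(1)}$, independently of $C$. For large $C$, they are equal.

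By (2), a solution of the restricted problem, padded with zeros, solves (1). As $|J|=O(\log n)$, one is found in polylogarithmic time by trying all linearly independent supports. ∎

## D. Proof of Theorem 3

We combine the squaring map used in [6, 8] with a random slab argument in the style of Chazelle [19].

*The dictionary.* There are unit vectors $e_1,\dots,e_n\in\mathbb R^{2r}$ such that any $r$ of them span a parallelotope of volume $\Omega(1/n)$. Indeed, for independent uniform vectors this volume is a product of distances to subspaces of codimension greater than $r$. It therefore has a finite moment of order $-r$, and Markov's inequality with a union bound applies.

Using stereographic projection, move each vector by $O(n^{-2})$ to a short unit vector. Put $a_i=e_ie_i^T\in\mathbb R^{4r^2}\subset\mathbb R^m$.

Let $\delta=1/\lceil n^{(\sigma+4)/r}\rceil$. Draw $z$ uniformly from the unit ball of $\mathbb R^{2r}$ and round it to precision $n^{-2}$. Take
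$$c=(I-zz^T)/(1+\delta^2),\qquad\tau=1.$$
The affine function $h(a)=(1+\delta^2)(1-\langle a,c\rangle)$ satisfies
$$h(a_i)=\delta^2+\langle e_i,z\rangle^2>0.$$
There are thus no survivors, and $c=\theta^\star$ for the observation $y=\lambda c$.

Call $a_i$ *near* if $|\langle e_i,z\rangle|\le\delta$. The expected number of near atoms is $\Omega(\delta n)$. So with probability $\Omega(\delta)$, there are $\Omega(\delta n)$ of them.

*What a region can discard.* Let $\mathcal G=\bigcap_{j\le t}K_j$ pass (4) and contain a near atom $a_0$. A region with a ball of radius zero counts as an individual test, so assume all radii are positive. Convex duality gives
$$h+\delta^2=\sum_jh_j,$$
with $h_j$ affine and nonnegative on $K_j$. If all $K_j$ are halfspaces, this is Farkas' lemma. Otherwise, the infimal convolution of their support functions is finite everywhere, and so equals the support function of $\mathcal G$.

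There are constants $\alpha_j,b_j\ge0$ such that:

- If $K_j=\{\ell_j\ge0\}$ is a halfspace, then $h_j=\alpha_j\ell_j+b_j$. Put $D_j=\ell_j$.
- If $K_j$ is a ball, write $\ell_j(a)=R_j^2-\|a-o_j\|^2$ for its defining function. Then $h_j(a)=\alpha_j(\ell_j(a)+\|a-p_j\|^2)+b_j$, where $p_j$ minimizes $h_j$ on its boundary. Put $D_j(a)=\ell_j(a)+\|a-a_0\|^2$.

Near atoms in $\mathcal G$ have $h_j\le3\delta^2$ for all $j$. The inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ shows that they belong to
$$Y=\{a_i\in\mathcal G:\alpha_jD_j(a_i)\le12\delta^2\text{ for all }j\}.$$
It also shows that $h_j\le30\delta^2$ on $Y$. Hence every atom of $Y$ satisfies
$$\langle e_i,z\rangle^2\le30t\delta^2.\tag{15}$$

*Counting.* The functions $D_j$ depend only on $(\mathcal G,a_0)$. Sort the atoms of $\mathcal G$ by each of them. A *box* is an intersection of one dyadic interval from each order. The set $Y$ is an intersection of initial segments, so it is a union of $O(\log^tn)$ boxes. Over all $(\mathcal G,a_0)$, there are $O(n^{\sigma+2}\log^tn)$ nonempty boxes, none depending on $z$.

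By the volume bound, a fixed box with at least $r$ atoms satisfies (15) throughout with probability $O(n\delta^r)$. The probability that any such box does so is $O(n^{-1}\log^tn)=o(\delta)$.

Some $z$ therefore has $\Omega(\delta n)$ near atoms and no such box. For this $z$, each region passing (4) contains $O(\log^tn)$ near atoms. So $\Omega(\delta n/\log^tn)$ tests are needed. ∎

## E. Technical Lemmas

The first lemma is a form of the strong data-processing inequality [12]. The second is a form of the isotropic position of Forster [13] and of Bennett, Carbery, Christ and Tao [14]. We include proofs of the versions that we use.

**Lemma 5.** *Let $(u,v)$ be $(\gamma,\beta)$-spread with $\gamma,\beta\le1/4$. There is $K'<\infty$ such that $\mathrm I(Z;v)\le2\gamma\mathrm H(Z)+K'$ for every finite-valued function $Z$ of $u$. Likewise, $\mathrm I(Z;u)\le2\beta\mathrm H(Z)+K'$ for every finite-valued function $Z$ of $v$.*

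*Proof.* By symmetry it suffices to prove the first claim. Let $A$ be a level set of $Z$, of probability $p_A>0$. Let $g_A$ be the density of $\pi(A\times\cdot)$ with respect to $\nu$. For $B=\{g_A\ge t\}$ we have $\nu(B)\le\pi(A\times B)/t$, so (5) gives
$$\pi(A\times B)^\beta\le K\mu(A)^{1-\gamma}t^{\beta-1}.$$
Given $u\in A$, the variable
$$(1-\beta)\log g_A(v)-(1-\gamma)\log\mu(A)+\beta\log p_A-\log K$$
thus exceeds $z$ with probability at most $e^{-z/\beta}$. Its mean is at most $\beta$.

Average over $A$, using $\mathbb E\log g_A(v)\ge\mathrm I(Z;v)-\mathrm H(Z)$ and $-\sum p_A\log\mu(A)\ge\mathrm H(Z)$. We obtain $(1-\beta)\mathrm I(Z;v)\le\gamma\mathrm H(Z)+\beta+\log K$. ∎

**Lemma 6.** *Let $W$ be a random subspace of $\mathbb R^d$ with $\mathbb E\operatorname{codim}_EW\ge\alpha\dim E$ for every subspace $E$. For each $0<\alpha'<\alpha$, there is an inner product in which the projector $P$ onto $W^\perp$ satisfies $\mathbb EP\succeq\alpha'I$.*

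*Proof.* It suffices to find a quadratic form $Q\succ0$ and a random form $N$ such that $0\preceq N\preceq Q$, $N$ vanishes on $W$, and $\mathbb EN\succeq\alpha'Q$. In the inner product $Q$, we then have $N\preceq P$. We use induction on $d$.

Consider the pairs $(Q,N)$ with $\operatorname{tr}Q=1$, $0\preceq N\preceq Q$ and $NW=0$. They form a convex, weakly compact set in $L^2$. Given $S\succ0$, take $Q\propto S^{-1}$ and $N=Q^{1/2}\Pi Q^{1/2}$, where $\Pi$ projects onto $(Q^{1/2}W)^\perp$. This pair has $\operatorname{tr}S(\mathbb EN-\alpha Q)\ge0$. By the minimax theorem, a single pair $(Q_1,N_1)$ works for all $S$. Hence $\mathbb EN_1\succeq\alpha Q_1$.

If $Q_1\succ0$, we are done. Otherwise, apply induction to $W\cap\ker Q_1$ inside $\ker Q_1$, with $\alpha''\in(\alpha',\alpha)$. This gives $Q_2$ and $N_2(x)=\|Bx\|^2$. Extend $B$ linearly to $\mathbb R^d$ so that it vanishes on $W$. Write $x=x_1+x_2$, with $x_2\in\ker Q_1$ and $x_1$ in a fixed complement.

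For $\varepsilon\in(0,1)$, choose $C>0$ so that, with probability at least $1-\varepsilon$, $\|Bx_1\|^2\le CQ_1(x_1)$ for all $x_1$. Set $B=0$ outside this event. With $t=2C/\varepsilon^2$, put
$$N(x)=\|Bx\|^2+tN_1(x),\qquad Q(x)=(1+\varepsilon)\big(Q_2(x_2)+tQ_1(x)\big).$$
Young's inequality gives $N\preceq Q$ and
$$\mathbb EN(x)\ge(1-\varepsilon)(\alpha''-\varepsilon)Q_2(x_2)+(\alpha-\varepsilon)tQ_1(x).$$
For small $\varepsilon$, this is at least $\alpha'Q(x)$. ∎
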